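# Gap-free error bounds for homographic schemes along monotone solutions of the matrix Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dubois and Saïdi proved that a homographic scheme for the scalar Riccati equation converges uniformly in time, with order one or two and with constants that depend on the coefficients. We treat the $n\times n$ equation with constant coefficients, and the homographic schemes of any even order $p$ built on diagonal Padé approximants. For stabilizable and detectable data and zero initial value, the error at every iteration $j$ and for every step $h$ is at most $C_p\,n^{p+4}\log(2n\kappa)\,(h\rho)^p\,X_\infty$, in the sense of quadratic forms. Here $X_\infty$ is the steady state, $\rho$ is the closed-loop spectral radius and $\kappa$ is an explicit invariant of the problem. No lower bound on the spectral gap is needed, and the factor $\log\kappa$ cannot be removed. For small $h\rho$, each iterate also lies between two values of the exact solution. The time lag depends only on $p,n,j,h,\rho$, and its order is optimal when $j\ge n$ and $n$ is large. Both results extend to other monotone solutions. The error bound fails without monotonicity.

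**Keywords**: Riccati equation, uniform convergence in time, exponential sums.

**AMS classification**: 65L20, 65L70, 49N10, 41A17.

**Contents**

1) Introduction
2) Scalar Riccati equation
3) Matrix Riccati equation
4) Test cases
5) Conclusion
6) References

## 1) Introduction.

• Consider the controlled system $y'=Ay+Bv$ in $\mathbb R^n$, with running cost $(Qy,y)+(Rv,v)$ and final cost $(Dy,y)$. Put $K=BR^{-1}B^\top$. The least cost over a horizon $t$, starting from $y_0$, is $(X(t)y_0,y_0)$, where

$$X'=\mathcal R(X):=Q+A^\top X+XA-XKX,\qquad X(0)=D. \tag{1.1}$$

Under the usual assumptions, $X(t)$ tends to a solution $X_\infty$ of $\mathcal R(X)=0$, and the eigenvalues of $F=A-KX_\infty$ have negative real parts. Their distance to the imaginary axis is the *spectral gap*, and their largest modulus is denoted by $\rho$. Inequalities between symmetric matrices are inequalities between quadratic forms.

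• Dubois and Saïdi [DS11] discretize (1.1) by a scheme that needs one linear solve per step. Their Theorem 1 concerns $n=1$. It gives an error $O(h)$, or $O(h^2)$ if $A=0$, uniformly in time, for small steps $h$ and with constants that depend on the coefficients. They leave convergence for matrices and a scheme of second order to future work.

Dieci and Eirola [DE94], [DE96] showed that standard methods applied directly to (1.1) cannot preserve positivity or monotonicity beyond order one. They also showed that Gauss methods applied to the associated Hamiltonian system do preserve them. These are the schemes studied below. For related constructions see Schiff and Shnider [SS99], Li and Kahan [LK12], and Frank and Zhuk [FZ14].

The error bounds known to us are of two kinds. Some hold on a finite horizon, as in the recent analysis of splitting schemes [HSA25]. Others are uniform in time and rely on contraction near the equilibrium, as in Sanz-Serna and Stuart [SS92]. The constants in the latter blow up when the gap closes, which happens for weakly damped oscillators.

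• We show that the gap plays no role along monotone solutions. Take $K,Q\ge0$ with $(A,K)$ stabilizable and $(Q,A)$ detectable, and take $D=0$. Let $Y_\infty$ be the stabilizing solution of the dual algebraic Riccati equation, and put $\kappa=1+\lambda_{\max}(X_\infty Y_\infty)$. For the scheme of order $p$, Theorem 1 gives

$$\pm\big(X_j-X(jh)\big)\le C_p\,n^{p+4}\log(2n\kappa)\,(h\rho)^p\,X_\infty\qquad(h>0,\ j\ge0). \tag{1.2}$$

For small $h\rho$, Theorem 2 places $X_j$ between two values of the exact solution, with a time lag that does not even involve $\kappa$.

Section 2 describes the mechanism for $n=1$. Section 3 proves the two theorems. It also gives a matrix convergence estimate, with constants depending on the data, for the scheme of [DS11]. Section 4 uses explicit examples to show which features of the theorems are necessary.

## 2) Scalar Riccati equation.

• Write the equation as $x'=q+2ax-kx^2$, with $k>0$ and $\rho=\sqrt{a^2+kq}>0$. Its equilibria are $x^*=(a+\rho)/k$ and $x_-=(a-\rho)/k$. Theorem 1 of [DS11] concerns initial values that are bounded above and stay a fixed distance above $x_-$. Its proof uses the variable

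$$w=\frac{x^*-x}{x-x_-},\qquad w(t)=e^{-2\rho t}w(0), \tag{2.1}$$

which the scheme multiplies by a constant at each step.

• To raise the order, fix $m\ge1$ and put $p=2m$. Let $r(z)=P(z)/P(-z)$ be the diagonal Padé approximant of degree $m$ to $e^z$. We use two classical facts [HW96]. The zeros of the real polynomial $P$ have negative real parts, and near $0$

$$\psi(z):=\log r(z)-z=\sum_{l\ge p+1,\ l\text{ odd}}c_lz^l,\qquad(-1)^mc_{p+1}<0. \tag{2.2}$$

Fix $x_0>0$ smaller than the radius of convergence. **Throughout, $c$ and $C$ denote positive constants that depend only on $p$.**

The schemes of Section 3 multiply $w$ by $r(-h\rho)^2$ at each step. For $m=1$ and $a=0$, this amounts to two half steps of the scheme of [DS11]. If $h\rho\le x_0$, then

$$x_j=x(\vartheta jh),\qquad\vartheta=1+\frac{\psi(h\rho)}{h\rho}=1+c_{p+1}(h\rho)^p+O\big((h\rho)^{p+2}\big). \tag{2.3}$$

The whole error is therefore a small change of time scale. For matrices, each eigenvalue of $F$ has its own factor $\vartheta$ and the modes interact, so (2.3) is lost. We shall replace it by two inequalities.

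## 3) Matrix Riccati equation.

• In this section $K\ge0$, $Q$ is symmetric, and we assume that

$$\mathcal R(X_\infty)=0\ \text{ for a symmetric }X_\infty\text{ such that }F=A-KX_\infty\text{ is stable}. \tag{3.1}$$

Stable means that all eigenvalues have negative real parts. Let $G\ge0$ solve $FG+GF^\top+K=0$. For $\kappa,\nu\ge1$, let $\mathcal D(\kappa,\nu)$ be the set of symmetric matrices $D$ such that

$$\kappa^{-1}I\le I+G^{1/2}(D-X_\infty)G^{1/2}\le\nu I. \tag{3.2}$$

For $n=1$ this is the condition on initial values recalled in Section 2.

We call $D$ *monotone* if $\chi\mathcal R(D)\ge0$ for a sign $\chi=\pm1$. Every scalar datum is monotone. If $Q\ge0$, so are $D=0$ and $D=\alpha X_\infty$ for $\alpha\ge0$, because $\mathcal R(\alpha X_\infty)=(1-\alpha)(Q+\alpha X_\infty KX_\infty)$.

**Definition 1. Homographic scheme of order $p$.**

Set $X_0=D$. The matrix $X_{j+1}$ and an auxiliary $n\times n$ matrix $U$ solve the linear system

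$$P(-hH)\begin{pmatrix}I\\X_{j+1}\end{pmatrix}=P(hH)\begin{pmatrix}I\\X_j\end{pmatrix}U,\qquad H=\begin{pmatrix}-A&K\\Q&A^\top\end{pmatrix}. \tag{3.3}$$

The scheme does not use $X_\infty$. The next proposition gathers essentially known facts in the form we need. See [DE94], [DE96] for the order properties, and [CWW94], [DH21] for formulas like (3.4).

**Proposition 1. Algebraic properties.**

*Let $h>0$ and $D\in\mathcal D(\kappa,\nu)$.*

*(i) The exact solution exists for all $t\ge0$, and each system (3.3) has a unique solution. Both $X(t)$ and $X_j$ stay in $\mathcal D(\kappa,\nu)$ and tend to $X_\infty$. With*

$$\Psi_E(Z)=E^\top Z\big(I+(G-EGE^\top)Z\big)^{-1}E,$$

*we have*

$$X(t)-X_\infty=\Psi_{e^{tF}}(D-X_\infty),\qquad X_j-X_\infty=\Psi_{r(hF)^j}(D-X_\infty). \tag{3.4}$$

*(ii) The map $D\mapsto X_j$ preserves order. If $D$ is monotone, then $\chi X(t)$ and $\chi X_j$ are nondecreasing.*

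*(iii) Suppose that $Q\ge0$, $(A,K)$ is stabilizable and $(Q,A)$ is detectable. Then (3.1) holds. Let $Y_\infty\ge0$ solve $K+AY+YA^\top-YQY=0$. Every $D\ge0$ gives $X_j\ge0$ and satisfies (3.2) with*

$$\kappa=1+\lambda_{\max}(X_\infty Y_\infty),\qquad\nu=1+\lambda_{\max}(DY_\infty). \tag{3.5}$$

The eigenvalues of $X_\infty Y_\infty$ are the invariants studied by Jonckheere and Silverman [JS83].

**Proof of Proposition 1.**

• For symmetric $S$, and for $E=e^{tF}$ or $E=r(hF)^j$,

$$F^\top S+SF\le0\quad\Longrightarrow\quad E^\top SE\le S. \tag{3.6}$$

For the exponential this follows by differentiation. The function $r$ is a product of factors $(\bar\zeta+z)/(\zeta-z)$ with $\operatorname{Re}\zeta>0$. For each factor it follows from

$$(\zeta-hF)^*S(\zeta-hF)-(\bar\zeta+hF)^*S(\bar\zeta+hF)=-2h\operatorname{Re}\zeta\,(F^\top S+SF).$$

Exchanging $F$ and $F^\top$, we find that $G'=G-EGE^\top$ satisfies $0\le G'\le G$. Any matrix in this interval can be written $G'^{1/2}=G^{1/2}B$ with $\|B\|\le1$. For $Z=D-X_\infty$ we deduce $I+G'^{1/2}ZG'^{1/2}\ge\kappa^{-1}I$. Hence $I+G'Z$ is invertible.

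• Direct multiplication gives

$$H\Pi=\Pi\begin{pmatrix}-F&0\\0&F^\top\end{pmatrix},\qquad\begin{pmatrix}I\\D\end{pmatrix}=\Pi\begin{pmatrix}I+GZ\\Z\end{pmatrix},\qquad\Pi=\begin{pmatrix}I&-G\\X_\infty&I-X_\infty G\end{pmatrix},$$

and $\det\Pi=1$. The matrix $P(-hF)$ is invertible. With $E=r(hF)$ and $Z_1=X_1-X_\infty$, the first step of (3.3) therefore reads

$$E(I+GZ_1)=(I+GZ)U,\qquad Z_1=E^\top ZU.$$

Its unique solution has $Z_1=\Psi_E(Z)$.

Likewise, the upper block of $e^{tH}\binom ID$ is the invertible matrix $U(t)=e^{-tF}\big(I+(G-e^{tF}Ge^{tF^\top})Z\big)$. The lower block is $X_\infty U(t)+e^{tF^\top}Z$. The lower block times $U(t)^{-1}$ solves (1.1), which proves the first formula in (3.4).

• *Reduction to $G=I$.* Replace $K$ and $Q$ by $K+\varepsilon I$ and $Q+\varepsilon D^2$. This leaves $\mathcal R(D)$ unchanged. Since $F$ is stable, the implicit function theorem shows that (3.1) persists and that $X_\infty,F,G$ are continuous at $\varepsilon=0$. The maps $\Psi_E$ are then continuous in $\varepsilon$, and (3.2) holds with $\kappa+o(1)$ and $\nu+o(1)$. By passage to the limit, it suffices to prove the rest of (i) and (ii) for $K>0$. Then $G>0$, and the change of state variable $y=G^{1/2}\tilde y$ gives $G=I$.

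When $G=I$, the matrix version of (2.1) is

$$V=(I+X-X_\infty)^{-1},\qquad W=V-I. \tag{3.7}$$

The correspondence between $X$ and $W$ reverses order, and (3.2) becomes $\nu^{-1}I\le V\le\kappa I$. For $Z=X-X_\infty$ we have $I+(I-EE^\top)Z=(I+EE^\top W)(I+Z)$. It follows that $I+\Psi_E(Z)=(I+E^\top WE)^{-1}$.

Thus $\Psi_E$ acts as $W\mapsto E^\top WE$. This map preserves order, and it preserves (3.2) because $\|E\|\le1$. By induction,

$$W(t)=e^{tF^\top}W_0e^{tF},\qquad W_j=\big(r(hF)^j\big)^\top W_0\,r(hF)^j. \tag{3.8}$$

This gives (3.4). Convergence to $X_\infty$ follows from (3.4), since $e^{tF}$ and $r(hF)^j$ tend to $0$. Differentiating (3.7) and (3.8) at $t=0$ gives

$$F^\top W_0+W_0F=-V_0\mathcal R(D)V_0. \tag{3.9}$$

Together with (3.6), this completes (ii).

• Under the assumptions of (iii), $X_\infty\ge0$ and $Y_\infty\ge0$ exist, and $F$ and $A^\top-QY_\infty$ are stable [LR95]. The stable subspace of $H$ is spanned by $\binom{-Y_\infty}{I}$, and also by the second block column of $\Pi$. Hence $G=Y_\infty(I-X_\infty G)$. It follows that

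$$I-X_\infty G=(I+X_\infty Y_\infty)^{-1},\qquad G=Y_\infty(I+X_\infty Y_\infty)^{-1}\le Y_\infty.$$

These relations give (3.5). Positivity follows from (ii) and $\mathcal R(0)\ge0$. □

**Theorem 1. Convergence without a spectral gap.**

*Assume (3.1), and let $D\in\mathcal D(\kappa,\nu)$ be monotone with sign $\chi$. Put $t=jh$ and $N=n^3\log(2n\kappa)$.*

*• For every $h>0$ and every $j\ge0$,*

$$\pm\big(X_j-X(t)\big)\le C\,\nu\,n^{p+1}N\,(h\rho)^p\;\chi(X_\infty-D). \tag{3.10}$$

*• If $j\ge1$ and $\eta_j:=CN(h\rho+N/j)^p\le1$, then*

$$\pm\big(X_j-X(t)\big)\le\eta_j\;\chi\big(X(t)-D\big). \tag{3.11}$$

**Theorem 2. Enclosure by the exact solution.**

*Under the same assumptions, suppose that $h\rho\le c$. Then, for every $j\ge0$,*

$$\chi X\big(\max(t-\tau,0)\big)\le\chi X_j\le\chi X(t+\tau), \tag{3.12}$$

*where*

$$\tau=C\Big(t\,(h\rho)^p+h\,n^{\frac p{p+1}}(n+j)^{\frac1{p+1}}\Big). \tag{3.13}$$

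**Remark.**

• In the setting of Proposition 1 (iii) with $D=0$, we have $\nu=1$ and (3.10) is (1.2). Estimate (3.11) becomes $(1-\eta_j)X(t)\le X_j\le(1+\eta_j)X(t)$. It controls the relative error in every direction, however ill-conditioned $X(t)$ may be.

• Summing the norms of the local errors would introduce the inverse of the gap. We work instead with tails of exponential sums. Let $\partial$ denote differentiation. Let $\mathcal E$ be the $n$-dimensional space of complex functions on $\mathbb R$ annihilated by $\prod_i(\partial-z_i)$, where $z_1,\dots,z_n$ are the eigenvalues of $F$.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For a parameter $\lambda\ge\rho$, put $\sigma=\sqrt n/\lambda$ and $\delta=42n/\lambda$. For $f\in\mathcal E$ and $s\in\mathbb R$, define

$$T_s(f)=\int_s^\infty|f|^2,\qquad\widetilde T_s(f)=\int_{\mathbb R}\Phi\Big(\frac{u-s}\sigma\Big)|f(u)|^2du,\qquad\|f\|_s^2=\int_{\mathbb R}|f(s+\sigma x)|^2\phi(x)\,dx.$$

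Note that $\partial_s\widetilde T_s(f)=-\|f\|_s^2$. Inequalities related to Lemmas 1 and 2, for other weights or for imaginary exponents, appear in [Er17] and [EMM20].

**Lemma 1.**

*For $f\in\mathcal E$ and $s\in\mathbb R$, we have $\|f'\|_s\le10\lambda\|f\|_s$.*

**Proof of Lemma 1.**

• Consider the functions $g(x)=f(s+\sigma x)$ with the norm of $L^2(\phi\,dx)$. On this space $\partial$ has spectral radius $\rho'=\sigma\rho\le\sqrt n$. Let $\Lambda$ be its norm. We must show that $\Lambda\le10\sqrt n$, so we may suppose $\Lambda^2>2n$. Integration by parts gives

$$\langle g_1',g_2\rangle=\langle g_1,xg_2-g_2'\rangle,\qquad\|xg-g'\|^2=\|g'\|^2+\|g\|^2. \tag{3.14}$$

Choose $g$ with $\|g\|=1$ and $\|g'\|=\Lambda$, and put $a_k=\|g^{(k)}\|^2$. By (3.14) and the Cauchy–Schwarz inequality, $a_k^2\le a_{k-1}(a_{k+1}+a_k)$. By induction, $a_k/a_{k-1}\ge\Lambda^2-(k-1)>0$ for $1\le k\le2n$. Hence $\|\partial^{2n}\|\ge(\Lambda^2-2n)^n$.

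• In a Schur basis, $\partial$ is the sum of a diagonal matrix of norm $\rho'\le\Lambda$ and a strictly triangular matrix of norm at most $2\Lambda$. A product containing $n$ strictly triangular factors vanishes. Therefore

$$\|\partial^{2n}\|\le\sum_{k<n}\binom{2n}k\rho'^{\,2n-k}(2\Lambda)^k\le(8\rho'\Lambda)^n.$$

Thus $\Lambda^2-2n\le8\rho'\Lambda$, and $\Lambda\le8\rho'+\sqrt{2n}\le10\sqrt n$. □

**Lemma 2.**

*For $f\in\mathcal E$, $s\in\mathbb R$ and $k\ge0$,*

$$T_{s+\delta}(f)\le\widetilde T_s(f)\le T_{s-\delta}(f), \tag{3.15}$$

$$|f^{(k)}(s)|^2\le55\,\lambda\,(10\lambda)^{2k}\int_{s-\delta}^{s+\delta}|f|^2. \tag{3.16}$$

**Proof of Lemma 2.**

• Keep the notation $g$ and put $b=21\sqrt n$, so that $\delta=2b\sigma$. Lemma 1 and (3.14) give $\|xg\|\le b\|g\|$. We claim that

$$\Phi(x)-\mathbf 1_{x>2b}\ge\frac{\phi(x)}{1+b}\Big(1-\frac{x^2}{b^2}\Big)\qquad(x\in\mathbb R).$$

We use the standard bounds $\phi(y)/(1+y)\le1-\Phi(y)\le\phi(y)/y$ for $y>0$. For $|x|\le b$, the left side is at least $\phi(x)/(1+b)$. For $|x|>b$ and $x\le2b$, the left side is positive and the right side is negative. For $x>2b$, the left side is at least $-\phi(x)/(2b)$ and the right side is at most $-3\phi(x)/(1+b)$. This proves the claim.

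Multiply by $|g|^2$ and integrate. The right side has a nonnegative integral, which gives the first inequality in (3.15). The claim with $-x$ in place of $x$ gives the second.

• Integrating $(|g|^2\phi)'$ over $[0,\infty)$ yields

$$\phi(0)|f(s)|^2\le2\|g\|\|g'\|+\|g\|\|xg\|\le41\sqrt n\,\|f\|_s^2.$$

The region $|x|>2b$ carries at most a quarter of $\|g\|^2$, so

$$\|f\|_s^2\le\frac{4\phi(0)}{3\sigma}\int_{s-\delta}^{s+\delta}|f|^2.$$

Apply the first inequality to $f^{(k)}$, use Lemma 1, and apply the second to $f$. This gives (3.16). □

• By (2.2), one step of the scheme corresponds to $r(h\partial)=e^{h\partial}e^{hL}$, where $L=\psi(h\partial)/h$. The operator $L$ contains only odd derivatives, so the flow $e^{\theta L}$ obeys a local conservation law for $|f|^2$. We bound the speed of transport with a smooth weight, a device borrowed from Kato's work on the Korteweg–de Vries equation [Ka83].

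**Lemma 3.**

*Suppose that $\lambda\ge\rho$, $10h\lambda\le x_0$ and $t\ge0$. Put*

$$v=\sum_ll\,|c_l|(10h\lambda)^{l-1}\le C(h\lambda)^p,\qquad\tau=vt+3\delta.$$

*Then, for $f\in\mathcal E$,*

$$T_{t+\tau}(f)\le T_t(e^{tL}f)\le T_{t-\tau}(f), \tag{3.17}$$

$$\big|T_t(e^{tL}f)-T_t(f)\big|\le C\,n\,v\,\frac t\tau\int_{t-\tau}^{t+\tau}|f|^2. \tag{3.18}$$

**Proof of Lemma 3.**

• Put $f_\theta=e^{\theta L}f\in\mathcal E$. Since each $l$ is odd, a telescoping sum gives

$$\partial_\theta|f_\theta|^2=\partial J_\theta,\qquad J_\theta=\sum_lc_lh^{l-1}\sum_{k=0}^{l-1}(-1)^kf_\theta^{(k)}\,\overline{f_\theta^{(l-1-k)}}.$$

The series may be integrated term by term, because $\mathcal E$ has finite dimension and $h\rho<x_0$. Integration by parts and Lemma 1 give

$$\big|\partial_\theta\widetilde T_s(f_\theta)\big|=\Big|\int J_\theta(s+\sigma x)\phi(x)\,dx\Big|\le v\|f_\theta\|_s^2=-v\,\partial_s\widetilde T_s(f_\theta).$$

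Thus $\widetilde T_{s+v\theta}(f_\theta)$ is nonincreasing in $\theta$, and $\widetilde T_{s-v\theta}(f_\theta)$ is nondecreasing. Applying (3.15) to both $f$ and $f_\theta$, we get

$$T_{s+v\theta+2\delta}(f)\le T_s(f_\theta)\le T_{s-v\theta-2\delta}(f)\qquad(s\in\mathbb R,\ \theta\ge0). \tag{3.19}$$

This contains (3.17).

• We also have $\partial_\theta T_t(f_\theta)=-J_\theta(t)$. For $0\le\theta\le t$, (3.16) and (3.19) give

$$|J_\theta(t)|\le55\lambda v\,\big(T_{t-\delta}(f_\theta)-T_{t+\delta}(f_\theta)\big)\le55\lambda v\int_{t-\tau}^{t+\tau}|f|^2.$$

Combining this with (3.17), we bound the left side of (3.18) by $\beta\int_{t-\tau}^{t+\tau}|f|^2$, where $\beta=\min(1,55\lambda vt)$. Finally, $\beta\tau\le vt+165\lambda\delta\,vt\le Cnvt$. □

The next lemma is classical (see [Er17]). We include its short proof.

**Lemma 4.**

*If $g\in\mathcal E$ involves only exponents with $\operatorname{Re}z_i\ge-\omega$, then $|g(t)|^2\le2n\omega\,T_t(g)$. Moreover, $\partial$ has norm at most $3n\rho$ on $\mathcal E$ equipped with the norm $T_t^{1/2}$.*

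**Proof of Lemma 4.**

• On any $\partial$-invariant subspace with this norm, $-(\partial+\partial^*)$ represents the nonnegative form $|g(t)|^2$. Its trace is $-2\sum\operatorname{Re}z_i$, summed over the exponents of the subspace. This proves the first claim.

In a Schur basis of $\mathcal E$, the strictly triangular part of $\partial$ equals that of $\partial+\partial^*$. Its Frobenius norm is therefore at most $2n\rho$. The diagonal part has norm $\rho$. □

**Lemma 5.**

*There is an absolute constant $C_0\ge6$ such that, for $f\in\mathcal E$, $t>0$ and $\kappa\ge1$,*

$$t|f(t)|^2\le4n^2\int_0^t|f|^2, \tag{3.20}$$

$$t|f(t)|^2\le C_0\,n^2\log(2n\kappa)\,\big(T_t(f)+\kappa^{-1}T_0(f)\big). \tag{3.21}$$

**Proof of Lemma 5.**

• Kós [Ko08] proved that $|g(0)|\le2n\|g\|_{L^2(0,1)}$ for every sum $g$ of $n$ complex exponentials whose exponents have nonnegative real parts (see also [Er17, Section 1]). Taking $g(s)=f(t-ts)$ gives (3.20). Repeated exponents are covered by continuity.

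• Put $\ell=t/(2n)$ and $\omega=\ell^{-1}\log(2n\kappa)$. We remove the rapidly decaying modes by setting

$$g=\prod_{\operatorname{Re}z_i<-\omega}\big(1-e^{\ell z_i}e^{-\ell\partial}\big)f=f+\sum_{k=1}^nb_k\,f(\cdot-k\ell),$$

where the factors are counted with multiplicity. Then $g$ satisfies the assumption of Lemma 4, and

$$\sum_k|b_k|\le\Big(1+\frac1{2n\kappa}\Big)^n-1\le\frac1\kappa.$$

All the points $t-k\ell$ lie in $[t/2,t]$. Using (3.20) at these points, we obtain

$$|f(t)|\le|g(t)|+\kappa^{-1}\big(8n^2T_0(f)/t\big)^{1/2}.$$

The triangle inequality gives $T_t(g)^{1/2}\le T_t(f)^{1/2}+\kappa^{-1}T_0(f)^{1/2}$. Lemma 4 gives $t|g(t)|^2\le4n^2\log(2n\kappa)\,T_t(g)$. These three inequalities imply (3.21). □

**Proof of Theorem 2.**

• For both theorems we may suppose $G=I$, by the reduction in the proof of Proposition 1. The $o(1)$ changes in $\rho,\kappa,\nu$ are absorbed in $c$ and $C$. For $x\in\mathbb R^n$, set

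$$f_x(s)=\big(\chi\mathcal R(D)\big)^{1/2}V_0\,e^{sF}x.$$

The components of $f_x$ belong to $\mathcal E$, so the lemmas apply to $f_x$ by summation. Since $f_{Fx}=\partial f_x$, relations (3.8) and (3.9) give, for $h\rho\le x_0$ and $s\ge0$,

$$\chi\big(W(s)x,x\big)=T_s(f_x),\qquad\chi\big(W_jx,x\big)=T_t\big(e^{tL}f_x\big). \tag{3.22}$$

• For $h\rho\le x_0/10$, choose $\lambda$ by

$$h\lambda=\max\Big(h\rho,\ \frac{x_0}{10}\Big(\frac n{n+j}\Big)^{\frac1{p+1}}\Big).$$

Lemma 3 applies, and its lag $vt+126n/\lambda$ is bounded by (3.13). By (3.17) and (3.22), $\chi W(t+\tau)\le\chi W_j$. If $\tau\le t$, we also get $\chi W_j\le\chi W(t-\tau)$. Since $W\mapsto X$ reverses order, these are the inequalities (3.12). If $\tau>t$, the lower bound is $\chi D\le\chi X_j$, which is Proposition 1 (ii). □

**Proof of Theorem 1.**

• Suppose again that $G=I$, and write $V=V(t)$. We first record that

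$$0\le M\le\tfrac12V\ \text{ and }\ \pm(V_j-V)\le M\quad\Longrightarrow\quad\pm\big(X_j-X(t)\big)\le2V^{-1}MV^{-1}. \tag{3.23}$$

Indeed, $X_j-X(t)=V_j^{-1}-V^{-1}$. A congruence reduces the claim to $V=I$, and then

$$I-M\le(I+M)^{-1}\le V_j^{-1}\le(I-M)^{-1}\le I+2M.$$

• *Proof of (3.11).* Put $\mathcal N=C_0n^2\log(2n\kappa)\ge4n^2$ and $\Gamma(s)=\chi(V_0-V(s))$. Then $(\Gamma(s)x,x)=\int_0^s|f_x|^2$. We have

$$0\le s\,\Gamma'(s)\le\mathcal N\,\Gamma(s),\qquad s\,\Gamma'(s)\le\mathcal N\,V(s). \tag{3.24}$$

The first estimate is (3.20). For $\chi=-1$, the second follows from $\Gamma(s)\le V(s)$. For $\chi=1$, it follows from (3.21), because $W(s)+\kappa^{-1}W_0\le W(s)+I=V(s)$.

Take $\lambda=\rho+504\,n\mathcal N/t$. Then $3\delta\le t/(4\mathcal N)$ and $h\lambda\le C(h\rho+N/j)$. If the constant in $\eta_j$ is large enough, the assumption $\eta_j\le1$ implies $10h\lambda\le x_0$ and $v\le1/(4\mathcal N)$. So Lemma 3 applies with $\tau\le t/(2\mathcal N)$.

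For $|s-t|\le\tau$ we have $s\ge t/2$ and $|\log(s/t)|\le1/\mathcal N$. Integrating (3.24) for each quadratic form gives $\Gamma(s)\le e\,\Gamma(t)$ and $V(s)\le eV$. A second use of (3.24) then gives

$$\Gamma'(s)\le\frac{2e\mathcal N}t\,\Gamma,\qquad\Gamma'(s)\le\frac{2e\mathcal N}t\,V,\qquad\text{where }\Gamma=\Gamma(t).$$

By (3.18) and (3.22), we have $\pm(V_j-V)\le M$ with $M=Cnv\frac t\tau\int_{t-\tau}^{t+\tau}\Gamma'$. Hence

$$0\le M\le\eta\,\Gamma,\qquad M\le\eta\,V,\qquad\eta=Cn\mathcal Nv. \tag{3.25}$$

After enlarging the constant in $\eta_j$, we have $4\eta\le\eta_j\le1$.

Now put $\Omega=\chi V\big(X(t)-D\big)V=\chi(V-VV_0^{-1}V)$. If $\chi=-1$, then $V=V_0+\Gamma$ and

$$\Omega=\Gamma+\Gamma V_0^{-1}\Gamma\ge M/\eta.$$

If $\chi=1$, then $V_0=V+\Gamma$ and

$$(\Omega x,x)=\min_{y+z=x}\big[(Vy,y)+(\Gamma z,z)\big]\ge\frac1\eta\min_{y+z=x}\big[(My,y)+(Mz,z)\big]=\frac{(Mx,x)}{2\eta}.$$

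In both cases $M\le2\eta\,\Omega$, and (3.23) gives (3.11).

• *Proof of (3.10).* Let $\bar\eta=C\nu n^{p+1}N(h\rho)^p$, with $C$ large. Both $X_j$ and $X(t)$ lie between $D$ and $X_\infty$, so the estimate holds when $\bar\eta\ge1$. Suppose that $\bar\eta<1$.

If $t\rho\ge N$, then $N/j\le h\rho$. Hence $\eta_j\le\bar\eta$, and (3.11) gives the result.

Suppose that $t\rho<N$. Since $\bar\eta<1$, we have $3nh\rho\le x_0$. By Lemma 4, the norm $\alpha$ of $tL$ with respect to $T_t^{1/2}$ satisfies

$$\alpha\le t\sum_l|c_l|\,h^{l-1}(3n\rho)^l\le\frac{\bar\eta}{8\nu}.$$

Since $\|e^{\pm tL}\|\le e^\alpha$, (3.22) gives $\pm(V_j-V)\le M:=4\alpha\chi W(t)$. From $W(t)=V-I$ and $V\ge\nu^{-1}I$ we get $\chi W(t)\le\nu V$, so $M\le V/2$. Moreover, $V^{-1}\le\nu I$, and $V^{-1}$ commutes with $\chi W(t)V^{-1}=\chi(X_\infty-X(t))\ge0$. Thus (3.23) yields

$$\pm\big(X_j-X(t)\big)\le8\alpha\nu\,\chi\big(X_\infty-X(t)\big)\le\bar\eta\,\chi(X_\infty-D).\qquad\square$$

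• We finish with initial values that are perturbed or not monotone. The constants now depend on the data, and the classical contraction argument suffices (compare [SS92]). It also covers the matrix scheme of [DS11], which has a real parameter $\mu$ and can be written

$$\Delta+h\big(B_j^\top\Delta+\Delta B_j\big)=h\mathcal R(X_j),\qquad\Delta=X_{j+1}-X_j,\qquad B_j=\tfrac\mu2I-A+\tfrac12KX_j. \tag{3.26}$$

For $n=1$ and $\mu=2\max(a,0)$, this is their scalar scheme. The next statement therefore contains the estimates of their Theorem 1.

**Proposition 2. General initial values.**

*Assume (3.1), and fix $\kappa,\nu\ge1$, $R_0>0$ and $\mu$. There are $C_*,h_0>0$, depending on these numbers and on $p,A,K,Q$, with the following property. Let $D,\tilde D\in\mathcal D(\kappa,\nu)$ have norms at most $R_0$, let $h\le h_0$, and start (3.3) from $X_0=\tilde D$. Then*

$$\|X_j-X(jh;D)\|\le C_*\big(h^p+\|D-\tilde D\|\big)\qquad(j\ge0).$$

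*The same holds for (3.26) with exponent $1$ in place of $p$, and with exponent $2$ if $A=0$ and $\mu=0$.*

**Proof of Proposition 2.**

• The inverses in (3.4) are uniformly bounded on bounded subsets of $\mathcal D(2\kappa,2\nu)$, by compactness. So the exact solutions under consideration stay in a compact set $\mathcal K_1\subset\mathcal D(\kappa,\nu)$. Choose $d>0$ such that the closed $2d$-neighbourhood $\mathcal K_2$ of $\mathcal K_1$ lies in $\mathcal D(2\kappa,2\nu)$. We have the identity

$$Z(I+G'Z)^{-1}-\tilde Z(I+G'\tilde Z)^{-1}=(I+ZG')^{-1}(Z-\tilde Z)(I+G'\tilde Z)^{-1}.$$

With (3.4), it gives some $\omega>0$ such that

$$\|X(t;D_1)-X(t;D_2)\|\le C_*e^{-\omega t}\|D_1-D_2\|\qquad(D_1,D_2\in\mathcal K_2). \tag{3.27}$$

• On $\mathcal K_2$, the local error of (3.3) is $O(h^{p+1})$, because $r(hH)=e^{hH}+O(h^{p+1})$. For small $h$, (3.26) has a unique solution, which is symmetric and satisfies

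$$\Delta=h\mathcal R-h^2(B_j^\top\mathcal R+\mathcal RB_j)+O(h^3),\qquad\mathcal R=\mathcal R(X_j).$$

Its local error is thus $O(h^2)$. If $A=0$ and $\mu=0$, it is $O(h^3)$, since then $X''=-XK\mathcal R-\mathcal RKX$. In each case write the local error as $O(h^{p+1})$.

Suppose that $\|X_k-X(kh;\tilde D)\|\le d$ for all $k<j$. For small $h$, the matrices $X_{k+1}$ and $X(h;X_k)$ then lie in $\mathcal K_2$. Transporting the local errors by (3.27) gives

$$\|X_j-X(jh;\tilde D)\|\le C_*h^{p+1}\sum_{k\ge0}e^{-\omega kh}=O(h^p).$$

This is at most $d$ if $h_0$ is small, which closes the induction. A last use of (3.27) replaces $\tilde D$ by $D$. □

## 4) Test cases.

The following examples are treated by exact calculation.

**4.1) An unstable scalar system.**

• Take $a=k=1$, $q>0$ and $x(0)=0$. Then (3.5) gives $\kappa=1+w(0)=2\rho/(\rho-1)$, which tends to infinity as $q\to0$. At $t_0=\log(\kappa-1)/(2\rho)$ we have $w=1$ and $x'=\rho^2$. Let $h\to0$ and $jh\to t_0$. By (2.3),

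$$\frac{|x_j-x(jh)|}{(h\rho)^p\,x^*}\longrightarrow\frac{|c_{p+1}|\,t_0\,\rho^2}{x^*}\ge\frac{|c_{p+1}|}4\log(\kappa-1).$$

So the order $p$ and the logarithmic dependence on $\kappa$ in (3.10) are optimal.

• Since $x$ is strictly increasing, (2.3) also shows that any lag in (3.12) is at least $c\,t(h\rho)^p$ when $h\rho$ is small. Rescaling time gives any value of $\rho$, and multiples of the identity give the same example in any dimension.

**4.2) Chain of integrators.**

• Let $S$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Take $A=S-\varepsilon I$, $K=0$, $Q=e_1e_1^\top$ and $D=0$. Then $G=0$ and $\rho=\varepsilon$.

**Proposition 3. Lower bound for the lag.**

*There is $n_0$, depending only on $p$, with the following property. Let $j\ge n\ge n_0$, $h>0$ and $t=jh$. If $\tau\ge0$ satisfies $X(\max(t-\tau,0))\le X_j$ for arbitrarily small $\varepsilon>0$, then*

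$$\tau\ge c\,h\,n^{\frac p{p+1}}j^{\frac1{p+1}}.$$

**Proof of Proposition 3.**

• Let $\theta\in(0,1)$ be a small constant depending only on $p$. Define $\lambda$ by $(h\lambda)^{p+1}=\theta n/j$, and put $\tau_0=t(h\lambda)^p=\theta n/\lambda$. It suffices to prove $\tau\ge c\tau_0$, so we may suppose $\tau\le\tau_0<t$. Set

$$u(z)=\tau z+j\psi(hz),\qquad k(z,w)=\frac{e^{u(z)+u(w)}-1}{z+w}=\sum_{a,b\ge0}k_{ab}z^aw^b.$$

Since $u$ is odd, $k$ is holomorphic for $|z|,|w|\le x_0/h$. By (3.4), the assumed inequality says that $X_\infty-e^{u(A)^\top}X_\infty e^{u(A)}\ge0$. Since $A^\top X_\infty+X_\infty A=-Q$, this reads

$$\sum_{a,b}k_{ab}\,(A^\top)^aQA^b\ge0.$$

Letting $\varepsilon\to0$, we find that the real symmetric matrix $(k_{ab})_{0\le a,b<n}$ is nonnegative. In particular,

$$\sum_{a,b<n}k_{ab}(-i\lambda)^a(i\lambda)^b\ge0. \tag{4.1}$$

• For small $\theta$ we have $|u'|\le C_1\tau_0$ on $|z|\le2\lambda$, where $C_1$ does not depend on $\theta$. Hence $|u(z)+u(w)|\le C_1\tau_0|z+w|$ and $|k|\le C_1\tau_0e^{4C_1\theta n}$ for $|z|,|w|\le2\lambda$. Choose $\theta$ so that $e^{4C_1\theta}\le\sqrt2$. By Cauchy's estimates, the sum (4.1) differs from $k(-i\lambda,i\lambda)$ by at most $8C_1\tau_0\,2^{-n/2}$.

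On the other hand, the sign in (2.2) gives, for small $\theta$,

$$k(-i\lambda,i\lambda)=u'(i\lambda)=\tau+t\,\psi'(ih\lambda)\le\tau-|c_{p+1}|\,\tau_0.$$

Thus $\tau\ge\big(|c_{p+1}|-8C_1\,2^{-n/2}\big)\tau_0$, which proves the claim for large $n$. □

• Let $j\ge n\ge n_0$ and $h\rho_0\le c$. Sections 4.1 and 4.2 together show that the smallest lag valid for all data with $\rho\le\rho_0$ is (3.13) evaluated at $\rho_0$, up to a factor depending only on $p$.

**4.3) Harmonic oscillator.**

• Take $A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $K=Q=\varepsilon I$. Then $X_\infty=I$, $G=I/2$ and $\rho=\sqrt{1+\varepsilon^2}$. The datum $D=\operatorname{diag}(1,0)$ belongs to $\mathcal D(2,1)$ and is not monotone.

Fix a small $h$ and let $\varepsilon\to0$ in (3.4). Then $X(jh)$ and $X_j$ tend to the orthogonal projections onto two lines that make an angle $j|\psi(ih)|$. For some $j$ this angle lies in $[\pi/4,3\pi/4]$, and the limiting error has norm at least $1/\sqrt2$. So monotonicity cannot be dropped from Theorem 1.

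**4.4) Positivity of the scheme (3.26).**

• We have preferred (3.3) to (3.26) partly because the latter does not preserve positivity for every step. Relation (3.26) is equivalent to

$$S_j^\top X_{j+1}+X_{j+1}S_j=(1+\mu h)X_j+hQ,\qquad S_j=\tfrac12I+hB_j.$$

Take $h=\mu=1$, $Q=I$ and

$$A=\begin{pmatrix}0&6\\-6&0\end{pmatrix},\quad K=\begin{pmatrix}14&0\\0&2\end{pmatrix},\quad X_j=\begin{pmatrix}1&2\\2&5\end{pmatrix}>0,\quad\text{so that}\quad S_j=\begin{pmatrix}8&8\\8&6\end{pmatrix}.$$

The condition $\mu I>A+A^\top$ of [DS11] holds. The eigenvalues of $S_j$ are $7\pm\sqrt{65}$, so $X_{j+1}$ is uniquely defined. An eigenvector $x$ for the negative eigenvalue gives $(X_{j+1}x,x)<0$.

Proposition 4 of [DS11] concerns the orbit of $X_0=0$. This example does not decide that statement, but it shows that positivity of $X_j$ alone does not imply positivity of $X_{j+1}$.

## 5) Conclusion.

• The time-uniform estimate of Dubois and Saïdi extends to matrices and to every even order. Along monotone solutions satisfying (3.1) and (3.2), the error of the scheme (3.3) obeys a bound that holds for every step and does not involve the spectral gap. For small $h\rho$, the iterates are enclosed by the exact solution, with a lag of optimal order when $j\ge n\ge n_0$.

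We do not claim that the powers of $n$ in Theorem 1 are optimal. Estimate (3.10) is informative only when $h\rho$ is small, so it says nothing about accuracy when the step leaves fast modes unresolved.

## 6) References.

[CWW94] F.M. Callier, J. Winkin, J.L. Willems. Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction, *Int. J. Control*, vol. 59, p. 983-1000, 1994.

[DE94] L. Dieci, T. Eirola. Positive definiteness in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 67, p. 303-313, 1994.

[DE96] L. Dieci, T. Eirola. Preserving monotonicity in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 74, p. 35-47, 1996.

[DH21] P. Del Moral, E. Horton. A note on Riccati matrix difference equations, arXiv:2107.12918, 2021.

[DS11] F. Dubois, A. Saïdi. Homographic scheme for Riccati equation, arXiv:1101.2060, 2011.

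[EMM20] T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning, arXiv:2006.07340, 2020.

[Er17] T. Erdélyi. Inequalities for exponential sums, *Sbornik: Mathematics*, vol. 208, p. 433-464, 2017; arXiv:1602.02315.

[FZ14] J. Frank, S. Zhuk. Symplectic Möbius integrators for LQ optimal control problems, *IEEE Conference on Decision and Control*, 2014.

[HSA25] E. Hansen, T. Stillfjord, T. Åberg. Convergence analysis of Lie and Strang splitting for operator-valued differential Riccati equations, arXiv:2504.18358, 2025.

[HW96] E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*, second edition, Springer, 1996.

[JS83] E.A. Jonckheere, L.M. Silverman. A new set of invariants for linear systems: application to reduced order compensator design, *IEEE Trans. Automat. Control*, vol. 28, p. 953-964, 1983.

[Ka83] T. Kato. On the Cauchy problem for the (generalized) Korteweg-de Vries equation, *Adv. Math. Suppl. Stud.*, vol. 8, p. 93-128, 1983.

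[Ko08] G. Kós. Two Turán type inequalities, *Acta Math. Hungar.*, vol. 119, p. 219-226, 2008.

[LK12] R.-C. Li, W. Kahan. A family of anadromic numerical methods for matrix Riccati differential equations, *Math. Comp.*, vol. 81, p. 233-265, 2012.

[LR95] P. Lancaster, L. Rodman. *Algebraic Riccati Equations*, Oxford University Press, 1995.

[SS92] J.M. Sanz-Serna, A.M. Stuart. A note on uniform in time error estimates for approximations to reaction-diffusion equations, *IMA J. Numer. Anal.*, vol. 12, p. 457-462, 1992.

[SS99] J. Schiff, S. Shnider. A natural approach to the numerical integration of Riccati differential equations, *SIAM J. Numer. Anal.*, vol. 36, p. 1392-1413, 1999.
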